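\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hs}{h^{\star}}
\newcommand{\Rs}{R^{\star}}
\newcommand{\Ra}{R^{\mathrm{acc}}}

\title{Limits of Accuracy Maximization and the Role of Zeros\\ in Learning with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under diagonally-dominant class-conditional label noise, maximizing training accuracy is known to be consistent. We determine how far this guarantee can be improved. For every transition matrix $T$ and every hypothesis space, we find the minimax expected error up to constants that depend only on $T$. The rate depends on $T$ only through the inclusions among the supports of its rows. The lower bound holds for learners that know $T$. One teacher--student procedure with a noisy validation set attains it without knowing $T$. As a consequence, accuracy maximization is rate-optimal for all hypothesis spaces if and only if $T$ has no zero entry, and raising flip probabilities can strictly improve the optimal rate. For matrices with small positive entries, we also give the worst-case rate over spaces of a given dimension, with constants that depend only on the number of classes.
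\end{abstract}

\section{Introduction}
Annotators confuse some classes and never confuse others: a truck may be labeled as an automobile, but not as a bird. Many of the transition matrices used to model label noise therefore contain zeros. \citet{chen2021} showed that such structure can be ignored if the goal is consistency. When each diagonal entry is the largest in its row, the true classifier maximizes accuracy on the noisy distribution. Their bounds give clean error of order $\sqrt{d\ln(m/d)/m}$ for a classifier that maximizes accuracy on $m$ noisy samples, in a hypothesis space of dimension $d$. A standard localization argument improves this to $d\ln(m/d)/m$. With clean labels, the optimal rate is $d/m$.

In this paper, we ask what the best possible rate is for a given matrix and a given hypothesis space. The answer depends on the zeros. Say that class $j$ \emph{hides in} class $i$ if every noisy label that $j$ can produce can also be produced by $i$. Theorem~\ref{thm_lower} shows that \emph{every learner has error at least of order $(d+\ln N)/m$}, where $N$ counts the ways in which the hypothesis space can place at most $d$ points of one class among points of a class in which it hides. Theorem~\ref{thm_upper} shows that \emph{this bound is always attained}, by a learner that is not told the matrix.

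Two further results describe the consequences. By Theorem~\ref{thm_acc}, \emph{accuracy maximization is optimal for all hypothesis spaces exactly when the matrix has no zero}. Otherwise it loses the whole logarithm on some spaces. Theorem~\ref{thm_uniform} describes the transition between zero entries and small entries, uniformly over matrices. The results divide noise matrices into three cases, and the three CIFAR noise models in the experiments of \citet{chen2021} happen to fall one into each.

\section{Backgrounds}
Let $\mathcal{X}$ be an infinite feature space and $\mathcal{Y}=\{1,\dots,K\}$. The feature $X$ has an arbitrary distribution $P$. Its true label is $\hs(X)$, where $\hs$ belongs to a known hypothesis space $\HH$. We observe $m$ i.i.d.\ copies $(x_t,\tilde y_t)$ of $(X,\tilde Y)$. The noise model is that of \citet{chen2021}.

\begin{assumption}\label{ass_noise}
$\Pr[\tilde Y=y\mid X=x]=T_{\hs(x),y}$ for a stochastic matrix $T$ with margin $\gamma:=\min_{i\neq j}(T_{i,i}-T_{i,j})>0$.
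\end{assumption}

We write $T_i$ for row $i$ and $B_i=\{y:T_{i,y}>0\}$ for its support, so that $i\in B_i$. The dimension $d$ of $\HH$ is the VC dimension of the accuracy indicators $(x,y)\mapsto\one(h(x)=y)$, also called the graph dimension. We exclude only trivial and unlearnable spaces.

\begin{assumption}\label{ass_class}
The dimension $d$ is finite, and some two distinct members of $\HH$ agree at some point.
\end{assumption}

Both assumptions hold throughout, as do the usual measurability conventions. The clean error is $\err(h)=\Pr[h(X)\neq\hs(X)]$. We compare
\begin{equation}
\Rs(\HH,T,m)=\inf_{\hat h}\sup_{P,\hs}\E\,\err(\hat h),
\qquad
\Ra(\HH,T,m)=\sup_{P,\hs}\E\sup_{h\in\widehat{\HH}}\err(h),
\end{equation}
where $\widehat\HH\subseteq\HH$ is the set of maximizers of training accuracy. The infimum is over all learners. They may know $T$, use randomness, and output classifiers outside $\HH$. Constants $c,C$ are positive and depend only on their subscripts, and $\asymp_T$ means equality up to such constants. In particular, they never depend on $\HH$, $d$ or $m$.

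One space will serve as a running example. For $i\ne j$, let $\HH^d_{i,j}$ consist of the classifiers that output $j$ on at most $d$ points and $i$ elsewhere. Its dimension is $d$.

\section{Related works}
For binary labels with bounded noise, \citet{massart2006} proved the rate $d\ln(m/d)/m$ and showed that the logarithm is needed for sufficiently rich spaces. The closest work to ours is \citet{zh2016}. They bound the error of empirical risk minimization for each binary space by a local entropy, and prove a matching lower bound under a regularity condition when the noise level is bounded away from its extremes. These lower bounds use noise that flips labels in both directions, which is our case of a matrix without zeros. Our main concern is the remaining matrices, especially for $K\geq3$, where equal, nested and incomparable supports can occur together.

For multi-class problems, \citet{zhu2024} show that ignoring the noise is nearly minimax over a broad family of noise processes, and \citet{li2026} find the rates under bounded noise up to logarithms. Logarithms have recently been removed in binary agnostic learning \citep{mathiasen2026} and under Tsybakov noise \citep{hanneke2026}. Those results take a worst case over the noise. Bounds that depend on a given channel appear in \citet{vanrooyen2015} and, for online learning, in \citet{wu2024}. To our knowledge, no earlier result determines the rate for each transition matrix or says which matrices force the logarithm.

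Our proofs use several known ideas. Voting removes the logarithm for clean labels \citep{hanneke2016}, and Lemma~\ref{lem_vote} adapts the majority-of-three analysis of \citet{adenali2024}. Zeros turn a noisy label into a set of possible true labels, as in superset label learning \citep{liu2014}. If $T$ is known and no class hides in another, these two ideas already give the rate $d/m$. The general case requires the new procedure below. Its pairwise comparisons follow $\rho$-estimation \citep{baraud2017}. Lemma~\ref{lem_offset} bounds an offset process \citep{liang2015} by shallow packing \citep{mustafa2016}, using the one-inclusion argument of \citet{kz2017}. The lower bound uses a weighted form of spread set families \citep{alweiss2021}. Finally, support inclusion plays a similar role in channel capacity per unit cost \citep{verdu1990}, and skewed divergences like the one in Theorem~\ref{thm_uniform} govern testing with unequal priors \citep{pensia2024}.

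\section{Main results}

\subsection{Hidden classes limit every learner}
\begin{definition}
(Hidden pair). An ordered pair $(i,j)$ with $i\neq j$ is \textbf{hidden} if $B_j\subseteq B_i$.
\end{definition}

\begin{definition}
(Sparse patterns). An \textbf{$(i,j)$-pattern} on a finite set $V\subset\mathcal{X}$ is a set $S\subseteq V$ with $|S|\leq d$ such that some $h\in\HH$ equals $j$ on $S$ and $i$ on $V\setminus S$. Let $N_{i,j}(m)\geq1$ be the largest number of $(i,j)$-patterns on a set of at most $m$ points. Define
\begin{equation}
\Lambda_T(m)=d+\max_{(i,j)\text{ hidden}}\ln N_{i,j}(m),
\end{equation}
where the maximum is $0$ if no pair is hidden.
\end{definition}

For $m\geq d$ we have $N_{i,j}(m)\leq(em/d)^d$. The order of the pair matters. For $\HH^d_{i,j}$, the count $N_{i,j}(m)$ is at least $(m/d)^d$, while every other count is at most $4^d$. Indeed, a $(j,i)$-pattern exists only if $|V|\le 2d$, and the remaining pairs admit only constant labelings.

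\begin{theorem}\label{thm_lower}
For every $T$, $\HH$ and $m\geq 1$,
\begin{equation}
\Rs(\HH,T,m)\geq c_T\min\{1,\Lambda_T(m)/m\}.
\end{equation}
\end{theorem}

All proofs are in Appendix~\ref{app_proofs}. When $(i,j)$ is hidden, one noisy label gives only bounded evidence for $j$ against $i$. A point of class $j$ must then be sampled repeatedly before it stands out among many candidates. The proof gives each point a mass proportional to its surprise under a random pattern, which makes the bound valid without any regularity condition on $\HH$.

\subsection{Teachers, students and noisy validation attain the bound}\label{sec_alg}
A student is trained from a teacher $g:\mathcal X\to\mathcal Y$, a parameter $\theta\in(0,1]$, and $n$ fresh noisy samples. Suppose for now that the supports are known. The student keeps the hypotheses that no sample rules out,
\[
\HH_0=\{h\in\HH:\tilde y_t\in B_{h(x_t)}\text{ for all }t\},
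\]
and scores label $j$ against label $i$ by
\begin{equation}
\psi(j,i;y)=
\begin{cases}
\one(y=j)-\one(y=i)&\text{if }B_j=B_i,\\
1&\text{if }B_j\subsetneq B_i,\\
-1&\text{if }B_j\supsetneq B_i,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Thus accuracy is consulted only between labels with equal supports. Let $\rho(h,h')$ count the samples at which $h$ and $h'$ differ. The student outputs
\begin{equation}\label{eq_student}
\hat h\in\operatorname*{argmin}_{h'\in\HH_0}\max_{h\in\HH_0}\Psi(h,h'),
\end{equation}
with ties broken by a fixed rule, where
\begin{equation}\label{eq_score}
\Psi(h,h')=\sum_{t=1}^n\psi(h(x_t),h'(x_t);\tilde y_t)-\theta\rho(h,g)+\theta\rho(h',g).
\end{equation}
The full learner has two steps.
\begin{itemize}
\item[1)] \emph{Training.} Start from any teacher $g_0$. For $s=1,2,\dots$, while $12\cdot2^s\leq m$, train three students of $g_{s-1}$ on separate fresh blocks of $2^s$ samples. Their majority vote is the next teacher $g_s$. This uses at most $m/2$ samples.
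\item[2)] \emph{Validation.} Fix an enumeration $k=1,2,\dots$ of all choices of supports $(B_1,\dots,B_K)$ and of $\theta\in\{1,\frac12,\frac13,\dots\}$. Let $g^{(k)}$ be the last teacher under choice $k$. Output the $g^{(k)}$ that maximizes the number of matched labels among $\lfloor m/2\rfloor$ held-out noisy samples, minus $k$.
\end{itemize}
A student with empty $\HH_0$ returns a fixed hypothesis, and a vote without a majority returns a fixed label. Only finitely many $k$ can win the second step.

\begin{theorem}\label{thm_upper}
This learner does not depend on $T$. For every $T$, $\HH$, $P$, $\hs$ and $m\geq1$, its expected error is at most $C_T\Lambda_T(m)/m$. Hence
\begin{equation}
\Rs(\HH,T,m)\asymp_T\min\{1,\Lambda_T(m)/m\}.
\end{equation}
\end{theorem}

The score controls mistakes between labels with comparable supports, and the vote removes mistakes between labels with incomparable supports. The difficulty is that the two kinds interact. The count $N_{i,j}$ concerns labelings that use only $i$ and $j$, so a hypothesis with many mistakes of the second kind has extra freedom to fit the noise. The distance to the teacher pays for this freedom, at a cost that contracts from round to round. The procedure is modeled on the noisy best teacher and student framework of \citet{chen2021}, and its last step rests on their robustness theorem.

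The theorem also tells us exactly when one kind of noise is no harder than another.

\begin{corollary}\label{cor_order}
There is a constant $C$ with $\Rs(\HH,T,m)\leq C\,\Rs(\HH,T',m)$ for all $\HH$ and $m$ if and only if every hidden pair of $T$ is a hidden pair of $T'$.
\end{corollary}

\subsection{When maximizing accuracy is optimal}
\begin{theorem}\label{thm_acc}
(i) For every $T$, $\HH$ and $m\geq1$,
\[
\Ra(\HH,T,m)\leq C_T\Big(d+\max_{i\neq j}\ln N_{i,j}(m)\Big)\Big/m .
\]
(ii) If $i\ne j$ and $(i,j)$ is not hidden, then for all $d\geq1$ and $m\geq C_Td$,
\[
\Rs(\HH^d_{i,j},T,m)\leq C_T\frac dm,
\qquad
\Ra(\HH^d_{i,j},T,m)\geq\frac{d\ln(m/d)}{10m}.
\]
If also $T_{i,j}>0$, the lower bound holds for every way of breaking ties.

(iii) The ratio $\Ra/\Rs$ is bounded over all $\HH$ and $m$ if and only if $T$ has no zero entry.
\end{theorem}

For $m\geq3d$, noise matrices therefore fall into three cases.
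\begin{itemize}
\item[1)] $T$ has no zero. Accuracy maximization is optimal for every space. The worst rate among spaces of dimension $d$ is $d\ln(m/d)/m$.
\item[2)] $T$ has both a zero and a hidden pair. The worst rate is still $d\ln(m/d)/m$, and accuracy maximization attains it. On some spaces, however, it loses a factor $\ln(m/d)$.
\item[3)] $T$ has no hidden pair. Every space is learnable at the clean rate $d/m$. Accuracy maximization loses a factor $\ln(m/d)$ even in the worst case over spaces.
\end{itemize}

\subsection{Small entries act as zeros up to a sample size}
The constants above may deteriorate as a positive entry tends to zero. To describe that limit, define
\begin{equation}
\kappa_T(a)=\min_{i\neq j}\KL\big(T_i\,\big\|\,(1-a)T_j+aT_i\big),\qquad 0<a<1.
\end{equation}

\begin{theorem}\label{thm_uniform}
For every $T$, $d\geq1$ and $m\geq3d/\gamma^4$,
\begin{equation}
c\,\frac{d\ln(m/d)}{m\,\kappa_T(d/m)}\;\leq\;\sup_{\HH\text{ of dimension }d}\Rs(\HH,T,m)\;\leq\;C_K\frac{d\ln(m/d)}{m\,\kappa_T(d/m)}.
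\end{equation}
\end{theorem}

Neither constant depends on the entries of $T$, although the learner here uses $T$. As $a\to0$, the quantity $\kappa_T(a)$ stays bounded if some pair is hidden, and has order $\ln(1/a)$ otherwise. This recovers the worst rates in the three cases.

\section{Examples}
\paragraph{Benchmark noise.}
Table~\ref{tab_noise} applies the results to the CIFAR noise models used by \citet{chen2021}. In their asymmetric CIFAR-10 model, a truck can receive the label \textsc{automobile}, while an automobile keeps its label. Automobiles therefore hide among trucks. Their asymmetric CIFAR-100 model has $B_i=\{i,i+1\}$ modulo $K$, and none of these sets contains another.

\begin{table}[ht]
\centering
\caption{The three cases, at any fixed positive noise rate allowed by Assumption~\ref{ass_noise}.}
\label{tab_noise}
\begin{tabular}{llll}
\toprule
Noise & Hidden pairs & Worst minimax rate & Maximizing accuracy\\
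\midrule
Uniform & all & $d\ln(m/d)/m$ & optimal for every space\\
CIFAR-10 asym. & some & $d\ln(m/d)/m$ & optimal in the worst case\\
CIFAR-100 asym. & none & $d/m$ & suboptimal\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{More noise can give a faster rate.}
Consider
\[
T=\begin{pmatrix}0.99&0.01&0\\0&1&0\\0&0&1\end{pmatrix},
\qquad
T'=\begin{pmatrix}0.6&0.4&0\\0&0.6&0.4\\0.4&0&0.6\end{pmatrix}.
\]
Every flip is at least as likely under $T'$ as under $T$. Yet $(1,2)$ is hidden for $T$, and $T'$ has no hidden pair. Let $\HH$ be the three-class affine classifiers on the plane. Any one of $m$ points on a circle can be separated from the rest, so $N_{1,2}(m)\geq m$. The minimax error is thus $\Theta(\ln m/m)$ under $T$ and $\Theta(1/m)$ under $T'$.

\paragraph{Approximate zeros.}
Fix $T$ with no hidden pair, and mix each row with the uniform distribution with weight $0<\delta\leq1/2$. The resulting matrix has $\kappa(a)\asymp_T\min\{\ln(1/a),\ln(1/\delta)\}$ for $a\le1/3$. By Theorem~\ref{thm_uniform}, its worst minimax rate for $m\geq C_Td$ has order
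\[
\frac dm\left(1+\frac{\ln(m/d)}{\ln(1/\delta)}\right),
\]
uniformly in $\delta$. The clean rate persists while $m/d$ is at most a fixed power of $1/\delta$. Taking $T=I$ gives the transition from clean labels to uniform noise.

\section{Conclusion}
We have found the minimax rate for each diagonally-dominant noise matrix and each hypothesis space. Beyond a constant factor, noise is costly only where one class can hide in another. Accuracy maximization can be improved by more than a constant precisely when the matrix has a zero, and a noisy validation set suffices to obtain the improvement without knowing the matrix. Our bounds concern expected error with $\hs\in\HH$, and we make no claim of computational efficiency. It remains open to characterize the rate for each individual space with constants that are also uniform in $T$.

\appendix
\section{Proofs}\label{app_proofs}
We use Sauer's lemma and the following standard facts.
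\begin{itemize}
\item[(F1)] For $s>0$, $\E\sup_kZ_k\leq s^{-1}\ln\sum_k\E e^{sZ_k}$.
\item[(F2)] (Fano). For probability measures $\mathbb P,\mathbb Q$ and an event $E$ with $\mathbb Q(E)\leq e^{-z}$, $z>0$, we have $\mathbb P(E)\leq(\KL(\mathbb P\|\mathbb Q)+\ln2)/z$.
\item[(F3)] \citep{hlw1994}. A set family of VC dimension at most $d$ has a deterministic learner whose expected error on $q$ clean i.i.d.\ samples is at most $d/(q+1)$, for every target in the family and every distribution.
\item[(F4)] \citep[Lemma 5]{zh2016}. For i.i.d.\ points $z_1,\dots,z_n\sim\mu$, independent uniform signs $\sigma_t$, and any family of sets $A$,
\[
\E\sup_A\Big[n\mu(A)-2|\{t:z_t\in A\}|\Big]\leq3\,\E\sup_A\sum_{t:z_t\in A}(\sigma_t-\tfrac13).
\]
\item[(F5)] \citep{bendavid1995}. The Natarajan dimension $d_N$ satisfies $d\leq5d_N\log_2K$. Here $d_N$ is the largest number of points, each with two distinct prescribed labels, on which $\HH$ realizes every choice between the two.
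\end{itemize}

\begin{lemma}\label{lem_offset}
Fix $x_1,\dots,x_n$, labels $i\neq j$ and $\theta\in(0,1]$. Let $\xi_t\in[-1,1]$ be independent with mean zero. Put $S_h=\{t:h(x_t)=j\}$ and $U_h=\{t:h(x_t)\neq i\}$. Then
\[
\E\max_{h\in\HH}\Big[\sum_{t\in S_h}\xi_t-\theta|U_h|\Big]_+\leq C_\theta\big(d+\ln N_{i,j}(n)\big).
\]
\end{lemma}
\begin{proof}
For $r\in\{1,2,4,\dots\}$, let $\mathcal N_r$ be a maximal subfamily of $\{S_h:|U_h|\leq r\}$ whose pairwise Hamming distances exceed $\theta r/4$. Fix a witness $h$ for each member. With $b=\lceil128/\theta\rceil$, we claim that
\begin{equation}\label{eq_net}
|\mathcal N_r|\leq J:=2(b+1)^{bd}N_{i,j}(n)^b.
\end{equation}
Draw $q=\lfloor32dn/(\theta r)\rfloor$ indices independently and uniformly, and let $A$ be the set drawn. The family $\{S_h\}$ has VC dimension at most $d$. The learner of (F3) therefore reconstructs $S_h$ from its trace on $A$ with expected Hamming error at most $\theta r/32$. Also $\E|U_h\cap A|\leq32d/\theta$. Call a member \emph{good} if its reconstruction error is at most $\theta r/8$ and $|U_h\cap A|\leq bd$. By Markov's inequality, each member is good with probability at least $1/2$. Fix a draw for which at least half are good. Good members have distinct traces on $A$, since equal traces would place them within distance $\theta r/4$.

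For each good member, prescribe a coloring of $U_h\cap A$ as follows. Indices outside $S_h$ get color $0$. Indices in $S_h$ get colors from $\{1,\dots,b\}$, each used at most $d$ times. A uniformly random coloring of $A$ by $\{0,\dots,b\}$ extends this prescription with probability at least $(b+1)^{-bd}$. Hence one coloring extends the prescriptions of at least this fraction of the good members. For such a member, $S_h$ avoids color $0$, and $h$ gives an $(i,j)$-pattern on the points of each other color. There are at most $N_{i,j}(n)^b$ such traces, which proves \eqref{eq_net}.

If $U_h$ is empty, the bracket in the lemma is zero. Otherwise choose $r$ with $r/2<|U_h|\leq r$. By maximality, some $S\in\mathcal N_r$ is within distance $\theta r/4$ of $S_h$, so
\[
\sum_{t\in S_h}\xi_t-\theta|U_h|\leq Z_{r,S}:=\sum_{t\in S}\xi_t-\theta r/4.
\]
Since $|S|\leq r$, Hoeffding's lemma gives $\E e^{\theta Z_{r,S}/4}\leq e^{-\theta^2r/32}$. By (F1), the expectation in the lemma is at most $(4/\theta)\ln(1+32J/\theta^2)$.
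\end{proof}

\begin{lemma}\label{lem_game}
Let $\Psi$ be any antisymmetric score, let $\hs\in\HH_0$, and define $\hat h$ by \eqref{eq_student}. If $G\geq0$ and $\Psi(h,\hs)\leq M-G(h)$ for all $h\in\HH_0$, then $G(\hat h)\leq2M$.
\end{lemma}
\begin{proof}
$G(\hat h)-M\leq\Psi(\hs,\hat h)\leq\max_h\Psi(h,\hat h)\leq\max_h\Psi(h,\hs)\leq M$.
\end{proof}

\begin{lemma}\label{lem_vote}
Let a learner map $n$ noisy samples to $\hat h\in\HH$. For each $i\neq j$, fix a label $y_{ij}\in B_i$, and let $k_{ij}$ be the expected number of training samples with $\hs(x_t)=i$, $\hat h(x_t)=j$ and $\tilde y_t=y_{ij}$. The majority vote of three independent runs has expected error at most
\[
\frac{CK}{n}\sum_{i\neq j}\frac{k_{ij}+d}{T_{i,y_{ij}}}.
\]
\end{lemma}
\begin{proof}
Let $p_j(x)=\Pr[\hat h(x)=j]$. The vote errs only if two runs err. By Cauchy--Schwarz, its expected error is at most $3K\sum_{i\neq j}\int_{\{\hs=i\}}p_j^2\,dP$.

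Fix a pair, and write $y=y_{ij}$, $k=k_{ij}$ and $\beta=T_{i,y}$. For $l\geq1$, put
\[
E_l=\{x:\hs(x)=i,\ 2^{-l}<p_j(x)\leq2^{1-l}\},\qquad u=n\beta P(E_l).
\]
Thus $u$ is the expected number of samples in $E_l\times\{y\}$. Apply (F4) to the sets $A_h=(E_l\cap\{h=j\})\times\{y\}$, with $\mu$ the noisy distribution. Taking $h=\hat h$ shows that the left side is at least $2^{-l}u-2k$. On $v$ samples in $E_l\times\{y\}$, these sets have at most $(e+ev/d)^d$ traces. Moreover $\E e^{(2/3)(\sigma_t-1/3)}\leq1$. By (F1) and Jensen's inequality,
\[
2^{-l}u\leq2k+\tfrac92\,d\ln(e+eu/d).
\]
For $s\in(0,1]$ and $z\ge0$ we have $\ln(e+ez)\leq1+\ln(1/s)+sz$. Taking $s=2^{-l}/9$ gives $u\leq2^l(4k+36dl)$. Therefore
\[
\int_{\{\hs=i\}}p_j^2\,dP\leq\sum_{l\geq1}4^{1-l}P(E_l)\leq\frac{16k+288d}{n\beta}.\qedhere
\]
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm_lower}}).
\emph{The dimension term.} Let $s=\max\{1,d_N-1\}$. There are $2^s$ hypotheses that agree at one point and realize all choices between two labels at each of $s$ other points. This follows from the definition of $d_N$, or from Assumption~\ref{ass_class} if $d_N=1$. Give each of the $s$ points mass $\min\{1/s,1/(2m)\}$, put the rest on the common point, and draw the target uniformly. Each of the $s$ points is unsampled with probability at least $1/2$, and is then misclassified with probability at least $1/2$. By (F5),
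\begin{equation}\label{eq_basic}
\Rs\geq\tfrac14\min\{1,s/(2m)\}\geq c_K\min\{1,d/m\}.
\end{equation}
It remains to prove $\Rs\geq c_T\ln N_{i,j}(m)/m$ for a hidden pair with $\ln N_{i,j}(m)\geq100d$.

\emph{Surprise weights.} Take a set of at most $m$ points with $N_{i,j}(m)$ patterns. It has more than $2d$ points, so some point $x_0$ lies in at most half of the patterns. Let $V$ be the remaining points, and let $\mathcal F$ be the patterns that avoid $x_0$. Then $\ell=\ln|\mathcal F|$ satisfies $\ell\geq\ln N_{i,j}(m)-1\geq99d$ and $\ell\leq m$.

Order $V$, and reveal a uniform $S\in\mathcal F$ one point at a time. Let $p_x$ be the conditional probability of $x\in S$ given the earlier points. For $x\in S$, put $w_x(S)=\lfloor\ln(1/p_x)\rfloor$, and let $w(S)=\sum_{x\in S}w_x(S)$. For every $S$, the chain rule gives
\[
\ell=\sum_{x\in S}\ln\frac1{p_x}+\sum_{x\notin S}\ln\frac1{1-p_x}.
\]
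Since $(1-p)\ln\frac1{1-p}\leq p$, the second sum has mean at most $\E|S|\leq d$. Thus $\ell-w(S)$ is nonnegative with mean at most $2d$. At least half of the patterns are therefore \emph{heavy}, meaning that $\ell-4d\leq w(S)\leq\ell$. Moreover, for any $R\subseteq V$ and fixed integers $k_x\geq0$,
\begin{equation}\label{eq_spread}
\Pr[\,x\in S\text{ and }w_x(S)=k_x\text{ for all }x\in R\,]\leq\exp\Big(-\sum_{x\in R}k_x\Big).
\end{equation}
Indeed, the condition at $x$ requires $p_x\leq e^{-k_x}$, which is determined by the earlier points. It then requires $x\in S$, which has conditional probability $p_x$.

\emph{Common weights.} The weights above depend on $S$, and we need a single choice. Draw independent integers $W_x\geq0$ with $\Pr[W_x=k]=(1-e^{-1/10})e^{-k/10}$. This probability is at least $e^{-3-k/10}$, and $\E W_x<10$. Write $W(R)=\sum_{x\in R}W_x$. A fixed heavy $S$ \emph{matches} $W$, meaning that $w_x(S)=W_x$ on $S$, with probability at least $e^{-3d-\ell/10}$. Independently, $W(V\setminus S)\leq20m$ with probability at least $1/2$. The two events together imply $W(V)\leq21m$. By averaging, we can fix $W$ with $W(V)\leq21m$ whose family $\mathcal G$ of matching heavy patterns satisfies
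\[
|\mathcal G|\geq\tfrac14e^{-3d-\ell/10}|\mathcal F|\geq e^{-5d-\ell/10}|\mathcal F|.
\]

We claim that for every $U\subseteq V$,
\begin{equation}\label{eq_ball}
|\{S\in\mathcal G:W(S\triangle U)\leq\ell/8\}|\leq e^{-\ell/2}|\mathcal G|.
\end{equation}
If the set on the left is nonempty, fix a member $S_0$. Every member $S$ has $W(S\setminus S_0)\leq\ell/4$, and so $W(S\cap S_0)\geq3\ell/4-4d$. Apply \eqref{eq_spread}, with $k_x=W_x$, to each of the at most $2^d$ possible intersections. The number of members is at most $e^{5d-3\ell/4}|\mathcal F|\leq e^{10d-0.65\ell}|\mathcal G|$. This proves \eqref{eq_ball}.

\emph{The hard instance.} Because the pair is hidden, $\KL(T_j\|T_i)$ is finite. Put $\alpha=1/(21\max\{1,\KL(T_j\|T_i)\})$. Give each $x\in V$ mass $\alpha W_x/m$, and put the rest on $x_0$. Let $\mathbb P$ be the joint law of a uniform $S\in\mathcal G$ and $m$ noisy samples from a hypothesis realizing $S$. Define $\mathbb Q$ in the same way, but with all noisy labels drawn from $T_i$. Then
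\[
\KL(\mathbb P\|\mathbb Q)=\alpha\,\KL(T_j\|T_i)\,\E W(S)\leq\ell/21.
\]
For any learner, let $U=\{x\in V:\hat h(x)=j\}$. Under $\mathbb Q$, the set $U$ is independent of $S$. By \eqref{eq_ball} and (F2),
\[
\mathbb P[W(S\triangle U)\leq\ell/8]\leq\frac{\ell/21+\ln2}{\ell/2}\leq\frac12.
\]
The learner errs on all of $S\triangle U$, so its expected error is at least $\alpha\ell/(16m)$.
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm_upper}}).
We may assume $m\geq24$. We first analyze training with the correct supports, for which $\hs\in\HH_0$ almost surely. Let $\tau$ be the smallest positive entry of $T$.

\emph{One student.} Fix the teacher $g$, and condition on $x_1,\dots,x_n$. Let $G(h)$ count the samples at which $h(x_t)\neq\hs(x_t)$ and the supports of these two labels are comparable under inclusion. For a hidden pair $(i,j)$, put
\[
\phi_{ij}(y)=\psi(j,i;y)-\frac2\tau\one(y\notin B_j).
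\]
If $h\in\HH_0$ and $h(x_t)=j$, then $\phi_{ij}(\tilde y_t)=\psi(j,i;\tilde y_t)$. Under $y\sim T_i$, the variable $\phi_{ij}(y)$ lies in an interval of length $2/\tau$. Its mean is $T_{i,j}-T_{i,i}$ if $B_j=B_i$, and is at most $-1$ if $B_j\subsetneq B_i$. In both cases the mean is at most $-\gamma$.

Apply Lemma~\ref{lem_offset} to the indices $I_i=\{t:\hs(x_t)=i\}$, with $\xi_t=\frac\tau2(\phi_{ij}(\tilde y_t)-\E\phi_{ij})$ and parameter $\theta\tau/(2K)$. For all $h\in\HH_0$, it gives
\[
\sum_{t\in I_i:\,h(x_t)=j}\big(\psi(j,i;\tilde y_t)+\gamma\big)\leq\frac\theta K\,|\{t\in I_i:h(x_t)\neq i\}|+Z_{ij},
\]
where $Z_{ij}$ does not depend on $h$ and $\E Z_{ij}\leq C_{T,\theta}\Lambda_T(n)$. A pair with $B_j\supsetneq B_i$ contributes $-1\leq-\gamma$ per sample, and an incomparable pair contributes $0$. Summing over pairs, with $Z=\sum Z_{ij}$, we get
\[
\sum_t\psi(h(x_t),\hs(x_t);\tilde y_t)\leq-\gamma G(h)+\theta\rho(h,\hs)+Z.
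\]
By \eqref{eq_score} and the triangle inequality, $\Psi(h,\hs)\leq Z+2\theta\rho(\hs,g)-\gamma G(h)$. Lemma~\ref{lem_game} now yields
\begin{equation}\label{eq_comp}
\E G(\hat h)\leq C_{T,\theta}\Lambda_T(n)+\frac{4\theta}\gamma\,n\,\err(g).
\end{equation}

\emph{All rounds.} Apply Lemma~\ref{lem_vote} conditionally on the teacher. For an incomparable pair, choose $y_{ij}\in B_i\setminus B_j$. Then $k_{ij}=0$ because $\hat h\in\HH_0$. For a comparable pair, choose $y_{ij}=i$, so that $k_{ij}\leq\E G(\hat h)$. With \eqref{eq_comp}, this gives
\[
\E\,\err(g_s)\leq C_{T,\theta}\Lambda_T(m)2^{-s}+C_T\,\theta\,\E\,\err(g_{s-1}),
\]
where $C_T$ does not depend on $\theta$. Fix $\theta$ in our list with $C_T\theta\leq1/4$. The numbers $a_s=2^s\E\,\err(g_s)$ satisfy $a_0\leq1$ and $a_s\leq C_{T,\theta}\Lambda_T(m)+a_{s-1}/2$. Hence $a_s\leq2C_{T,\theta}\Lambda_T(m)+1$. The last round has $2^s>m/24$. So there is an index $k^\star$, depending only on $T$, with
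\begin{equation}\label{eq_good}
\E\,\err(g^{(k^\star)})\leq C_T\Lambda_T(m)/m.
\end{equation}

\emph{Validation.} Condition on the training half. Put $n=\lfloor m/2\rfloor$ and $e_k=\err(g^{(k)})$. The variable $U=\one(\hs(X)=\tilde Y)-\one(g^{(k)}(X)=\tilde Y)$ satisfies $\gamma e_k\leq\E U\leq e_k$ and $\E U^2\leq e_k$. The first inequality is the robustness bound of \citet{chen2021}, and is immediate from Assumption~\ref{ass_noise}. Let $\Delta_k$ be the sum of $U$ over the validation set. Since $e^{-z}\leq1-z+z^2$ for $|z|\le1$, we have $\E e^{-\gamma U/2}\leq e^{-\gamma^2e_k/4}$. By (F1),
\[
\E\sup_k\Big[\frac{\gamma ne_k}2-\Delta_k-k\Big]\leq\frac2\gamma\ln\sum_{k\geq1}e^{-\gamma k/2}\leq\frac2\gamma\ln\frac2\gamma.
\]
The selected index $\hat k$ minimizes $\Delta_k+k$. Therefore
\[
\frac{\gamma n}2\,\E e_{\hat k}\leq ne_{k^\star}+k^\star+\frac2\gamma\ln\frac2\gamma.
\]
Average over the training half, and use \eqref{eq_good} and $\Lambda_T(m)\geq1$.
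\end{proof}

\begin{proof}(\textbf{Corollary~\ref{cor_order}}).
If every hidden pair of $T$ is hidden for $T'$, then $\Lambda_T\leq\Lambda_{T'}$. If $(i,j)$ is hidden for $T$ only, then on $\HH^1_{i,j}$ we have $\Lambda_T(m)\geq\ln m$ and $\Lambda_{T'}(m)\leq3$. Apply Theorems~\ref{thm_lower} and~\ref{thm_upper}.
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm_acc}}).
(i) Put $\Lambda=d+\max_{i\neq j}\ln N_{i,j}(m)$. For each $i\neq j$, apply Lemma~\ref{lem_offset} on $I_i$ with parameter $\gamma/(4K)$, taking $\xi_t$ to be half the centered value of $\one(\tilde y_t=j)-\one(\tilde y_t=i)$. For all $h\in\HH$, this gives
\[
\sum_t\big[\one(h(x_t)=\tilde y_t)-\one(\hs(x_t)=\tilde y_t)\big]\leq-\frac\gamma2\rho(h,\hs)+Z,\qquad\E Z\leq C_T\Lambda.
\]
Every maximizer thus has $\rho(h,\hs)\leq2Z/\gamma$. Next apply (F4) to the sets $\{h\neq\hs\}$. Split its right side over the pairs $(i,j)$, and use Lemma~\ref{lem_offset} with $\xi_t=\sigma_t$ and parameter $1/(3K)$. We obtain $\E\sup_h[m\,\err(h)-2\rho(h,\hs)]\leq C_K\Lambda$, and (i) follows.

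(ii) On $\HH^d_{i,j}$ we have $\Lambda_T(m)\leq3d$, which gives the upper bound. For the lower bound, put $L=\ln(m/d)$ and $\hs\equiv i$, and let $P$ be uniform on $n=\lceil4m/L\rceil\leq5m/L$ points. If $T_{i,j}=0$, call one of these points \emph{free} when it is unsampled. If $T_{i,j}>0$, call it free when it is sampled exactly once and gets label $j$. Let $F$ count the free points. Since $(1-1/n)^m\geq e^{-L/2}$, the mean $\E F$ is at least $4de^{L/2}/L$ in the first case and $T_{i,j}de^{L/2}$ in the second. In both cases, $1-2/n\leq(1-1/n)^2$ gives $\E[F(F-1)]\leq\frac n{n-1}(\E F)^2$. For $m\geq C_Td$ we have $\E F\geq16d$ and $n\geq17$. By Chebyshev's inequality,
\[
\Pr[F<d]\leq\frac4{\E F}+\frac4{n-1}\leq\frac12.
\]
Suppose $F\geq d$. If $T_{i,j}=0$, label $j$ never appears, so assigning $j$ to $d$ free points gives a maximizer. If $T_{i,j}>0$, every maximizer assigns $j$ to $d$ points in the support of $P$, since otherwise it could gain at an unused free point. The error is then $d/n\geq dL/(5m)$.

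(iii) If $T$ has no zero, all pairs are hidden, and (i) matches Theorem~\ref{thm_lower}. If $T_{i,j}=0$, then $j\in B_j\setminus B_i$, and (ii) applies.
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm_uniform}}).
Write $a=d/m\leq1/3$, $L=\ln(1/a)>1$ and $\kappa=\kappa_T(a)$. Clearly $\kappa\leq L$. Distinct rows have total variation distance at least $\gamma$, because $(T_{i,i}-T_{j,i})+(T_{j,j}-T_{i,j})\geq2\gamma$. Pinsker's inequality and the condition on $m$ give
\begin{equation}\label{eq_kappa}
\kappa\geq\gamma^2/2\geq e^{-L/2}/2.
\end{equation}

\emph{Lower bound.} Let $(i,j)$ attain the minimum defining $\kappa$, and use the space $\HH^d_{j,i}$, for which $d_N=d$. If $L<48$, the claim follows from \eqref{eq_kappa} and the first inequality of \eqref{eq_basic}. Otherwise put $N=\lceil16m\kappa/(dL)\rceil$. By \eqref{eq_kappa}, $e^{L/4}\leq N\leq32m\kappa/(dL)$.

Let $P$ be uniform on $d$ blocks of $N$ points. Independently in each block, one uniformly chosen point has class $i$, and the others have class $j$. Let $\mathbb P$ be the joint law of the target and the samples. Fix a block, and obtain $\mathbb Q$ by drawing all noisy labels in that block from $r=(1-a)T_j+aT_i$. Since $\KL(T_j\|r)\leq\ln\frac1{1-a}\leq2a$,
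\[
\KL(\mathbb P\|\mathbb Q)\leq\frac{m\kappa}{dN}+\frac{2am}d\leq\frac L{16}+2.
\]
Under $\mathbb Q$, a learner classifies the whole block correctly with probability at most $1/N$. By (F2), it does so under $\mathbb P$ with probability at most $(L/16+3)/(L/4)\leq1/2$. Summing over blocks, its expected error is at least $1/(2N)\geq dL/(64m\kappa)$.

\emph{Upper bound.} Let $\lambda_{ij}(y)$ be $\ln(T_{i,y}/T_{j,y})$ clipped to $[-2L,2L]$, with value $0$ if both entries vanish. On $n=\lfloor m/3\rfloor$ samples, use the rule \eqref{eq_student} with $\HH_0=\HH$ and the antisymmetric score
\[
\Psi(h,h')=\frac12\sum_t\lambda_{h(x_t),h'(x_t)}(\tilde y_t).
\]
Output the vote of three independent runs.

Let $H_{ij}=\frac12\sum_y(\sqrt{T_{i,y}}-\sqrt{T_{j,y}})^2$. For $y\in B_i$, we have $e^{-\lambda_{ij}(y)/2}\leq\sqrt{T_{j,y}/T_{i,y}}+a$ and $e^{-\lambda_{ij}(y)}\leq T_{j,y}/T_{i,y}+a$. Under $y\sim T_i$, it follows that
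\[
\E\,e^{-\lambda_{ij}/2}\leq1-H_{ij}+a\leq e^{a-H_{ij}},
\qquad
\E\big[e^{-\lambda_{ij}/2}\cosh(\lambda_{ij}/2)\big]=\E\,\frac{1+e^{-\lambda_{ij}}}2\leq e^a.
\]
Define the nonnegative quantities
\[
G_1(h)=\sum_tH_{\hs(x_t),h(x_t)},\qquad
G_2(h)=\sum_t\ln\cosh\big(\lambda_{\hs(x_t),h(x_t)}(\tilde y_t)/2\big).
\]
Given the features, $\E\exp(\Psi(h,\hs)+G_s(h))\leq e^{na}\leq e^d$ for $s=1,2$. By Sauer's lemma, $\HH$ has at most $(eKm/d)^d$ labelings of the sample. Apply (F1), and then Lemma~\ref{lem_game} with $M=\max_h[\Psi(h,\hs)+G_s(h)]$, to get
\begin{equation}\label{eq_gains}
\E G_s(\hat h)\leq2d(L+\ln K+2)\leq C_KdL,\qquad s=1,2.
\end{equation}

It remains to choose the labels in Lemma~\ref{lem_vote}. Fix $i\neq j$, and write $p=T_i$, $q=T_j$ and $r=(1-a)q+ap$. Then
\[
\kappa\leq\KL(p\|r)=\sum_y\Big(p_y\ln\frac{p_y}{r_y}-p_y+r_y\Big),
\]
where we omit labels with $p_y=q_y=0$. If $p_y\leq eq_y$, then $r_y\geq(p_y+q_y)/8$, so the summand is at most $(p_y-r_y)^2/r_y\leq16(\sqrt{p_y}-\sqrt{q_y})^2$. If $p_y>eq_y$, put $v_y=\min\{L,\ln(p_y/q_y)\}\in[1,L]$. Here $r_y\leq p_y$ and $p_y/r_y\leq\min\{1/a,2p_y/q_y\}$, so the summand is at most $2p_yv_y$. Hence
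\[
\kappa\leq32H_{ij}+2\sum_{y:\,p_y>eq_y}p_yv_y.
\]

If $H_{ij}\geq\kappa/64$, take $y_{ij}=i$. Then $T_{i,i}\geq1/K$, and \eqref{eq_gains} gives $k_{ij}\leq\E G_1(\hat h)/H_{ij}\leq C_KdL/\kappa$. Also $d\le dL/\kappa$.

Otherwise some $y$ with $p_y>eq_y$ has $p_yv_y\geq\kappa/(4K)$, and we take $y_{ij}=y$. Since $\lambda_{ij}(y)\geq v_y\geq1$, convexity gives $\ln\cosh(\lambda_{ij}(y)/2)\geq v_y\ln\cosh(1/2)\geq v_y/10$. By \eqref{eq_gains} and $v_y\le L$, we get $k_{ij}+d\leq C_KdL/v_y$.

In both cases $(k_{ij}+d)/T_{i,y_{ij}}\leq C_KdL/\kappa$. Lemma~\ref{lem_vote} completes the proof.
\end{proof}

\end{document}
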